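# Quantized Consensus of Linear Agents with One Unstable Zero under DoS Attacks: A Surface-Area Data-Rate Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ran, Feng, Li and Xie showed that three quantization levels give arbitrarily accurate output consensus under any network-wide Denial-of-Service (DoS) attack with bounded consecutive losses, provided that the zero dynamics are stable. We determine when communication is still of any use without this proviso. The agents are linear, single-input and single-output. Each has one unstable zero $a_i$, these zeros are distinct, and the input disturbances are bounded, with a sufficiently large slope bound. Let $C$ be the rate at which an agent can broadcast through the attack. We prove a lower bound for all deterministic protocols that keep the states bounded, in which the surface area of the uncertainty replaces its volume. We match it by a protocol in which agents hand their uncertainty over to one another. If the agents' disturbance levels are distinct, then on every connected undirected graph communication lowers the worst-case steady-state disagreement if and only if $C>\frac12\min\{a_i,a_j\}$, where $i$ and $j$ have the two largest levels. If all levels equal $W$ and the graph is complete, we find the three exact rates at which this disagreement leaves $2W$, reaches $W$, and drops to zero.

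## I. Introduction

An agent with stable zero dynamics can keep its output still while the network is jammed. An agent with an unstable zero cannot, because it must move its output to keep its internal state bounded. Its neighbors must then either learn of these movements or disagree with it. This paper asks how much data must get through an attack before the disagreement can be reduced at all.

### A. Literature Review

Li *et al.* [2] combined consensus with zooming quantizers [3] and obtained average consensus with three levels. De Persis and Tesi [4] described DoS attacks by their average frequency and duration. Feng and Ishii [5] treated quantized consensus under such attacks by zooming out while the network is jammed. Ran *et al.* [1] replaced zooming out by holding. On a connected undirected graph, their three-level protocol makes the consensus error arbitrarily small under every attack with bounded consecutive losses. Their agents may be nonlinear, uncertain and unstable, but the zero dynamics must be bounded-input-bounded-state stable.

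For a single plant, it is well known that unstable zero dynamics must be stabilized at the expense of the output [10]. Information-theoretic bounds of this kind appear in [11]. Almost output synchronization of disturbed agents is developed in [12], without data-rate constraints.

The classical data-rate theorem [6], [7] and its version under DoS [8] compare the data rate with the growth rate of a volume. Kawan and Delvenne [9] studied the rate vectors that allow several subsystems to keep a set invariant, for linear systems and for the synchronization of chaotic systems. A volume argument does not answer our question. Once some disagreement is tolerated, one agent can use it to cancel its own uncertainty, and the volume collapses. To our knowledge, the rate at which communication starts to reduce the disagreement has not been determined.

### B. Main Contribution

We consider linear agents with one unstable zero $a_i$ each, under Assumptions A1–A4 below, and arbitrary deterministic protocols. Each agent has a disturbance level $W_i$, and the best error without communication is $\sigma_0=\max_{i\ne j}(W_i+W_j)$. *The main contribution is a sharp data-rate condition for improving on $\sigma_0$, in which the sum of the unstable zeros appears with its largest term removed.*

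1. On every graph, if a set $K$ of at least two agents satisfies $|K|C\le\sum_{i\in K}a_i-\max_{i\in K}a_i$, then the error is at least the smallest pair sum $W_i+W_j$ in $K$ (Theorem 1).
2. This bound gives the exact rate at which the error falls below $\sigma_0$, on complete graphs and, when the $W_i$ are distinct, on all connected undirected graphs (Theorem 2).
3. For equal levels $W$ on a complete graph, we locate the endpoints of the range of rates on which the optimal error is exactly $W$ (Theorem 3).

In particular, the conclusion of [1] fails for these agents in the strongest sense. For any number of levels and any sampling period, some attack with bounded consecutive losses makes every protocol no better than silence.

Section II formulates the problem. Section III presents the protocol and the main results, and Section IV treats equal levels. Section V gives two examples, and Section VI concludes. The lower bounds are proved in the Appendix.

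## II. Preliminaries and Problem Formulation

### A. Notation

We write $s_+=\max\{s,0\}$ and $\mathrm{sat}(s)=\max\{-1,\min\{1,s\}\}$. A transfer function applied to a signal has zero initial state. The Lévy concentration function of a real random variable $X$ is
$$Q_X(s)=\sup_x\Pr(x\le X\le x+s),\qquad s\ge0 .$$

### B. Graph Theory

The agents are the vertices $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of a graph $\mathcal G$. As in [1], an agent sends the same symbol to all its neighbors. A clique is a set of pairwise adjacent vertices.

*Assumption A1:* $\mathcal G$ is undirected and connected.

### C. Problem Formulation

With $\rho_i=[y_i,\dot y_i,\dots,y_i^{(r-1)}]^{\rm T}$ and $r\ge1$, agent $i$ is
$$
\begin{aligned}
y_i^{(r)}&=p_i^{\rm T}\rho_i+\gamma_i^{\rm T}\xi_i+g_iz_i+u_i+\omega_i,\\
\dot z_i&=a_iz_i+y_i,\qquad \dot\xi_i=A_i\xi_i+b_iy_i .
\end{aligned}\tag{1}
$$
Here $u_i$ is the control, $\omega_i$ is the disturbance, and only $y_i$ is measured. The state $z_i$ is scalar, and $\xi_i$ may be absent. This is a linear instance of the normal form in [1].

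*Assumption A2:* Each $A_i$ is Hurwitz, $g_i\ne0$, and the $a_i$ are positive and distinct.

*Assumption A3:* The disturbances are all Lipschitz functions with $|\omega_i|\le\bar\omega_i$ and $|\dot\omega_i|\le\bar\omega_i'$, where $\bar\omega_i>0$ and $\bar\omega_i'\ge2a_i\bar\omega_i$. The initial state of agent $i$ ranges over a known compact set containing $\{\rho_i=0,\ \xi_i=0,\ |z_i|\le\bar\omega_i/|g_i|\}$.

At each instant $kT$, $k\ge1$, every agent broadcasts one of $q\ge2$ symbols. As in [1], either all transmissions at that instant succeed or all fail, and the outcome is acknowledged.

*Assumption A4:* For given $\delta\in[0,1)$ and $\kappa\ge1$, the attacks are all those that leave at least $(1-\delta)n-\kappa$ successes among any $n$ consecutive instants.

Define the *effective rate*, the *disturbance levels*, and a set function by
$$
C=\frac{(1-\delta)\ln q}{T},\qquad W_i=\frac{a_i\bar\omega_i}{|g_i|},\qquad H(K)=\sum_{i\in K}a_i-\max_{i\in K}a_i .
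$$
If $G_i$ is the transfer function of agent $i$, then $W_i=a_i|G_i'(a_i)|\bar\omega_i$. Let $\bar a=\max_ia_i$, $\underline a=\min_ia_i$ and $\sigma_0=\max_{i\neq j}(W_i+W_j)$.

A *protocol* gives each agent deterministic causal rules for its control and its symbols. The rules may use the time, the agent's output history, the symbols and acknowledgements received so far, and all problem data. We require only well-posedness: for every sequence of received symbols, the local loop has a unique solution on each interval $[0,t]$, and this solution and the emitted symbols are Borel functions of the initial state and the disturbance.

A protocol *achieves* $\sigma$ if, for all admissible initial states, disturbances and attacks, the states of (1) are bounded and
$$\limsup_{t\to\infty}\ \max_{i,j}|y_i(t)-y_j(t)|\le\sigma .$$
The *optimal error* $\sigma^*$ is the infimum of the achievable $\sigma$.

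*Remark 1 (Scope of the Lower Bounds):* We impose no condition on the trajectory on which the agents agree. The state bounds and settling times need not be uniform. Every attack in Assumption A4 has bounded consecutive losses, and the lower bounds use a single attack that the agents may know in advance.

## III. Quantized Consensus with Arbitrary Disturbance Levels

### A. Protocol Design

An inner loop first reduces each agent to a scalar system whose input is, approximately, its output.

*Lemma 1: For every $\varepsilon>0$ there are constants $t_1,B_0$, a filter $F(s)=(\lambda/(s+\lambda))^r$ with $\lambda>0$, and local linear controllers with inputs $(y_i,v_i)$ and outputs $(u_i,m_i)$ such that the following holds for every piecewise continuous command $v_i$. A linear function $x_i$ of the local states satisfies*
$$\dot x_i=a_ix_i+v_i,\qquad |x_i(0)|\le B_0,\tag{2}$$
$$|m_i-x_i|\le\frac{W_i+\varepsilon}{a_i},\qquad |y_i-Fv_i|\le\varepsilon\qquad(t\ge t_1).\tag{3}$$
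*If $x_i$ and $v_i$ are bounded, so are all local signals.*

*Proof:* Drop the index $i$. Estimate $\xi$ by a copy of its equation, so that the error decays exponentially. The $(\rho,z)$-subsystem is observable because $g\ne0$. Use for it a Luenberger observer with all $r+1$ poles at $-\lambda$. The estimation errors, marked by tildes, are bounded and do not depend on $u$.

Output injection preserves zeros, so the transfer function from $\omega$ to $\tilde y$ is $(s-a)/(s+\lambda)^{r+1}$. Since $\dot{\tilde z}-a\tilde z$ is a multiple of $\tilde y$, the transfer function from $\omega$ to $\tilde z$ has a constant numerator. The solution $\tilde\rho=0$, $\tilde z=e^{at}$, $\omega=-ge^{at}$ of the error equations shows that it equals
$$-\frac1g\Big(\frac{a+\lambda}{s+\lambda}\Big)^{r+1}.$$
Hence $|\tilde z|\le(1+a/\lambda)^{r+1}W/a$, up to a uniformly decaying term.

Define
$$e=y-y^*,\qquad v'=v-\frac{e}{F(a)},\qquad y^*=Fv',\qquad \pi=\frac{1-F(s)/F(a)}{s-a}\,v' .$$
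The last filter is stable, since the factor $s-a$ cancels. Let $E(s)$ be a strictly proper compensator for which the loop $e^{(r)}=E(s)e$ is exponentially stable. With hats denoting estimates, apply
$$u=y^{*(r)}-p^{\rm T}\hat\rho-\gamma^{\rm T}\hat\xi-g\hat z+\mu^{-r}E(\mu s)e .$$
Then $e^{(r)}=\mu^{-r}E(\mu s)e+\varpi$, where $\varpi$ is bounded independently of $\mu$ and $v$. Rescaling time by $\mu$ shows that this loop has bounded states, and that $|e|=O(\mu^r)$ up to a uniformly decaying term.

Put $x=z/F(a)+\pi$ and $m=\hat z/F(a)+\pi$. Since $\dot\pi=a\pi+v'-y^*/F(a)$, we obtain (2). Moreover,
$$|m-x|=(1+a/\lambda)^r|\tilde z|,\qquad y-Fv=e-Fe/F(a).$$
Choosing $\lambda$ large, then $\mu$ small, then $t_1$ large gives (3). If $v$ is bounded, so are $\rho$, $\xi$ and $\pi$. If $x$ is also bounded, so are $z=F(a)(x-\pi)$, the estimates and $u$. ∎

The outer loop involves a set $\mathcal P$ of *participants*, which is either a clique or an arbitrary pair of agents.

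**Scaling functions.** Each participant has a periodic, piecewise $C^1$ function $\beta_i\ge0$ with bounded derivative. These functions are fixed in advance and have a common period $\Pi$. The function $\beta_i$ jumps only at *zoom steps*, of which there are finitely many per period. A zoom step has an integer factor $M\ge1$, costs $\ln M$, and must satisfy $\beta_i^+\ge\beta_i^-/M$. The *rate* of $\beta_i$ is its cost per unit time. Its *concession* is
$$d_i=\dot\beta_i-a_i\beta_i .$$
We require that $d_i\le W_i$ and that every rate is less than $C$.

**Encoder.** Between zoom steps, the encoder state obeys $\dot\chi_i=a_i\chi_i+v_0$, where $v_0$ is the common signal defined below. At a zoom step, agent $i$ finds the point $c$ of $[-\beta_i^-,\beta_i^-]$ nearest to $m_i-\chi_i$. It divides this interval into $M$ equal cells and adds to $\chi_i$ the midpoint $\Delta$ of a cell containing $c$. The index of that cell is queued for transmission.

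**Delivery.** Group $p$ periods into a block. For some $C'<C$, the indices of one agent in one block fit in a $q$-ary word of length at most $pC'\Pi/\ln q+1$. The interior of the next block contains at least $pC\Pi/\ln q-1-\kappa$ successes. Choose $p$ so that this exceeds the word length by $N$. In a clique, the words are sent directly.

A pair of participants uses two-way relaying [17] along a path with vertices numbered $0,\dots,\ell$. Let the two words be $(\alpha_n)$ and $(\alpha'_n)$, padded with zeros. At the $n$th success of the block, vertex $j$ broadcasts
$$\alpha_{n-j}+\alpha'_{n-\ell+j}\pmod q.$$
By induction it knows both terms. Each is either its own data or is obtained from a neighbor's previous broadcast by subtracting a term that it already knows.

In both cases every $\Delta$ is known to all participants within time $D=2p\Pi$.

**Common signal.** The $a_j$ are distinct, so the functions $e^{-a_jt}$ are linearly independent on $[D,D+1]$. Choose piecewise continuous $\varphi_i$ supported on this interval with
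$$\int e^{-a_jt}\varphi_i(t)\,dt=\begin{cases}-1,&j=i,\\0,&j\ne i.\end{cases}\tag{4}$$
A zoom step of agent $i$ at time $\tau$ contributes $\Delta\varphi_i(t-\tau)$ to $v_0(t)$, and $v_0$ is the sum of all these contributions. Every participant can compute it.

**Control.** The command is
$$v_i=v_0-(W_i+2\varepsilon-d_i)\,\mathrm{sat}\Big(\frac{a_i(m_i-\chi_i)}{\varepsilon}\Big).\tag{5}$$
To start, all agents use $v_i=0$ until $t_1$. On $[t_1,t_1+1]$ they use (5) with $\chi_i=v_0=0$ and with $\beta_i$ decreasing linearly from $e^{\bar at_1}B_0$ to $0$. The participants then begin their periodic schedules. The other agents continue to use (5) with $\beta_i$, $d_i$, $\chi_i$ and $v_0$ replaced by zero.

### B. Convergence Analysis

Let $\bar\beta$ and $\bar d$ be the suprema of $\beta_i$ and $|d_i|$ over the periodic schedules.

*Lemma 2: There is a constant $\Gamma$, unchanged when all $\beta_i$ are multiplied by the same positive number, such that $\sigma^*$ is at most the largest of the numbers*
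$$
\begin{aligned}
&\sup_t\,\big(W_i+W_j-d_i(t)-d_j(t)\big),&&i\ne j,\ \ i,j\in\mathcal P,\\
&W_i+W_j+\Gamma\bar\beta+\bar d,&&i\ne j,\ \ i\notin\mathcal P .
\end{aligned}
$$

*Proof:* Let $\nu_i=(W_i+2\varepsilon)/a_i$. We claim that
$$|x_i-\chi_i|\le\nu_i+\beta_i\qquad(t\ge t_1).\tag{6}$$
This holds at $t_1$. Whenever $S=x_i-\chi_i-\nu_i-\beta_i$ is nonnegative, (3) shows that the saturation in (5) equals $1$, and then $\dot S=a_iS$. Thus $S$ cannot become positive between zoom steps. The lower side is symmetric.

At a zoom step we have $|x_i-\chi_i-c|\le\nu_i$. If $c=m_i-\chi_i$, this follows from (3). If $c=\beta_i^-<m_i-\chi_i$, the upper bound follows from (6) and the lower bound from (3). The remaining case is symmetric. Since $|c-\Delta|\le\beta_i^-/M\le\beta_i^+$, the step preserves (6).

By (4), the contribution of a zoom step to each $\chi_j$ vanishes once time $D+1$ has elapsed. Hence the $\chi_j$ are bounded and $|v_0|\le\Gamma\bar\beta$, where $\Gamma$ depends only on the $\varphi_i$ and the zoom instants. By (5), (6) and Lemma 1, all signals are bounded.

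For $t\ge t_1+1$, (5) bounds $|v_i-v_j|$ by the stated number plus $4\varepsilon$. The impulse response of $F$ is a probability density, so (3) adds at most $2\varepsilon$ in the limit. Finally, $\varepsilon$ is arbitrary. ∎

With no participants, the same proof gives $\sigma^*\le\sigma_0$ without any communication. To do better, we need concessions whose pairwise sums are positive at all times.

*Lemma 3: Let $|K|\ge2$, and suppose that $|S|C>H(S)$ for every nonempty $S\subseteq K$. Then there are $\eta>0$ and scaling functions $\beta_i$, $i\in K$, of rate less than $C$, such that $d_i+d_j\ge\eta$ for all distinct $i,j\in K$.*

*Proof:* Let $L$ be large and $\eta=e^{-\bar aL}$. The constants in $O(\cdot)$ do not depend on $L$. We use two operations, both of which satisfy $d_i+d_j\ge\eta$.

- *Handover to agent $l$.* In unit time, $\beta_l$ falls linearly from its current value $b$ to $0$. The others use $d_i=(1+\bar a)b+\eta$. Each other $\beta_i$ becomes $O(\beta_i+b+\eta)$.
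- *Holding by agent $l$.* For time $L$, $\beta_l$ stays at $0$ and the others use $d_i=\eta$. Each other $\beta_i$ becomes $O(e^{a_iL}(\beta_i+\eta))$.

Fix an ordering of $K$ and label its agents $1,\dots,n$ accordingly. Put
$$a_0^*=0,\qquad a_k^*=\max\{a_1,\dots,a_k\},\qquad R_k=\min\{a_k,a_{k-1}^*\}.$$
A *round* starts with all $\beta_i=1$. For $k=1,\dots,n$, agent $k$ divides $\beta_k$ by $\lceil e^{R_kL}\rceil$ in a zoom step. If $a_k>a^*_{k-1}$, a handover to $k$ follows.

After step $k$, the following hold:

- the agent with zero $a_k^*$ has scaling value $0$;
- every other $i\le k$ has $\beta_i=O(e^{-a_iL})$;
- every $i>k$ has $\beta_i=O(1)$.

This follows by induction. If $a_k<a_{k-1}^*$, the zoom step alone gives it. Otherwise the handover has $b+\eta=O(e^{-a_{k-1}^*L})$, which is $O(e^{-a_iL})$ for every $i<k$.

Next, the agent with the largest zero holds, after which all $\beta_i$ are $O(1)$. Zoom steps with bounded factors reset them to $1$ and end the round. The round lasts $L+O(1)$ and costs agent $k$ at most $R_kL+O(1)$.

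It remains to mix the orderings, which we do by Edmonds' greedy argument [16]. Since $R_k=a_k+a^*_{k-1}-a^*_k$, we have $R_1+\dots+R_k=H(\{1,\dots,k\})$. Given a probability vector $\theta$ on $K$, choose the ordering with $\theta_1\ge\dots\ge\theta_n$, and put $\theta_{n+1}=0$. Then
$$\sum_k\theta_kR_k=\sum_k(\theta_k-\theta_{k+1})H(\{1,\dots,k\})<\sum_k(\theta_k-\theta_{k+1})kC=C .$$
By the minimax theorem, some convex combination of the vectors $R$ has all its coordinates below $C$. Its weights can be taken rational. Form one period from rounds in these proportions, and take $L$ large. ∎

We now state the lower bounds. Part (a) shows that the condition in Lemma 3 is also an obstruction to every protocol. Parts (b) and (c) are used in Section IV.

***Theorem 1:*** *Suppose that Assumptions A1–A4 hold, and let $K\subseteq\mathcal V$ with $|K|\ge2$.*

*(a) If $|K|C\le H(K)$, then $\sigma^*\ge\min\{W_i+W_j: i,j\in K,\ i\ne j\}$.*

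*(b) If $C\le a_i$, then $\sigma^*\ge W_i$.*

*(c) If $W_i=W$ for all $i\in K$ and $C\sum_{i\in K}1/a_i<|K|-1$, then $\sigma^*>W$.*

*Proof:* See the Appendix. ∎

Call $K$ *critical* if $|K|\ge2$ and $W_i+W_j=\sigma_0$ for all distinct $i,j\in K$. Call an agent critical if it belongs to a critical set. Define
$$C_0=\max_{K\ \rm critical}\frac{H(K)}{|K|}.$$

***Theorem 2:*** *Suppose that Assumptions A1–A4 hold. If $C\le C_0$, then $\sigma^*=\sigma_0$, and this value is approached without communication. If the critical agents form a clique or are two in number, then*
$$\sigma^*<\sigma_0\iff C>C_0 .$$
*In particular, if the levels are distinct and agents $i,j$ have the two largest, then on every connected undirected graph*
$$\sigma^*<\sigma_0\iff\frac{(1-\delta)\ln q}{T}>\frac12\min\{a_i,a_j\}.$$

*Proof:* The first statement follows from Theorem 1(a) and the observation after Lemma 2. Now let $C>C_0$, and let $\mathcal P$ be the set of critical agents.

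If the largest level is attained more than once, $\mathcal P$ consists of the agents attaining it. All its subsets of size at least two are critical, so Lemma 3 applies to $K=\mathcal P$.

Otherwise, the critical sets are the pairs $\{i,j\}$ in which $i$ has the largest level and $j$ has the second largest. Among these agents $j$, let $l$ have the largest zero. Apply Lemma 3 to $\{i,l\}$, and give every such $j$ the function $\beta_l$. Then $d_j=d_l+(a_l-a_j)\beta_l\ge d_l$.

In both cases, the concessions of every critical pair sum to at least $\eta$. Multiply all scaling functions by a small $\vartheta>0$. The rates do not change, and $d_i\le W_i$ holds. In Lemma 2, critical pairs contribute at most $\sigma_0-\vartheta\eta$. Every other pair contributes $W_i+W_j+O(\vartheta)<\sigma_0$. ∎

*Remark 2 (Handing Over):* Take two agents with $a_1<a_2$, and repeat the round for the ordering $(1,2)$. Agent 1 sends no information. Agent 2 transmits at a rate close to $a_1$, which is the zero of the *other* agent and is smaller than its own. In a handover, one agent narrows its output range so that the other can widen its range. This moves uncertainty between the two without a message. The uncertainty can therefore grow at the agent with the slower zero and be encoded at whichever agent has capacity.

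*Remark 3 (Surface Area):* A handover reduces the volume $\prod_i\beta_i$ to zero. It cannot reduce $\sum_i\prod_{j\neq i}\beta_j$, which is proportional to the surface area of the box with half-sides $\beta_i$. The slowest-growing face of that box expands at rate $H(K)$. The Appendix turns this observation into a proof for arbitrary protocols, whose uncertainty sets need not be boxes.

## IV. Quantized Consensus with Equal Disturbance Levels

In this section $\mathcal G$ is complete, $W_i=W$ for all $i$, and the agents are labeled so that $a_1>\dots>a_N$. The relevant rates are
$$
C_0=\max_{2\le n\le N}\frac{a_2+\dots+a_n}{n},\qquad
C_1=\max_{2\le n\le N}\frac{n-1}{1/a_1+\dots+1/a_n},\qquad C_2=a_1 .
$$
The first agrees with the definition in Section III.

### A. Protocol Design

All agents participate, and they hold in turn. Fix $\varepsilon'>0$ and positive weights $\theta_l$ with sum $1$. A period has length $L$, and the turn of agent $l$ lasts $\theta_lL$.

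Each turn starts with $\beta_i=\varepsilon'/a_i$ for all $i$. Agent $l$ keeps $\beta_l$ constant, so that $d_l=-\varepsilon'$. Every other agent uses $d_i=W$ and zooms back to $\varepsilon'/a_i$ at the end of the turn, at cost $a_i\theta_lL+O(1)$. Agent $i$ therefore has rate $(1-\theta_i)a_i+O(1/L)$.

### B. Convergence Analysis

***Theorem 3:*** *Suppose that Assumptions A2–A4 hold, $\mathcal G$ is complete, and all levels equal $W$. Then $C_0<C_1<C_2$, and*
$$
\begin{aligned}
&\sigma^*=2W&&\text{if } C\le C_0,\\
&W<\sigma^*<2W&&\text{if } C_0<C<C_1,\\
&\sigma^*=W&&\text{if } C_1<C\le C_2,\\
&\sigma^*=0&&\text{if } C>C_2 .
\end{aligned}
$$

*Proof:* Clearly $C_1<C_2$. The numbers $\theta_i'=(1-C_1/a_i)_+$ are less than $1$, and their sum is at most $1$ by the definition of $C_1$. Since the zeros are distinct, every nonempty $K$ satisfies
$$|K|C_1\ge\sum_{i\in K}(1-\theta_i')a_i>H(K).$$
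Hence $C_0<C_1$.

The first two cases follow from Theorem 2 and Theorem 1(c).

If $C>C_1$, then $\sum_i(1-C/a_i)_+<1$. We can therefore choose the weights so that $(1-\theta_i)a_i<C$ for all $i$. For large $L$, Lemma 2 gives $\sigma^*\le W+\varepsilon'$, and so $\sigma^*\le W$. If also $C\le a_1$, Theorem 1(b) gives equality.

If $C>a_1$, use a single turn in which nobody holds and all $d_i=W$. The rates are $a_i+O(1/L)$, and Lemma 2 gives $\sigma^*=0$. ∎

### C. Discussion

*Remark 4 (The Three Thresholds):* The condition $C>C_2$ is the classical data-rate condition [6]–[8] applied to the zero dynamics, and it is included for completeness. The new thresholds are $C_0$ and $C_1$. They satisfy $C_1/C_0\le\bar a/\underline a$. Thus, if all zeros are close to $a$, the error halves within a narrow range of rates near $(1-1/N)a$. At these rates no agent meets its own classical condition.

*Remark 5 (Equal Zeros):* The zeros must be assumed distinct. Suppose that $a_i=a_j$ and $\sigma^*<\sigma<W_i+W_j$. Proposition 1 in the Appendix does not use distinctness. Continue its inputs with $(w_i,w_j)=\pm(W_i,-W_j)$, where the sign is that of $\zeta_i(\tau_0)-\zeta_j(\tau_0)$ (either sign if this vanishes). Then $\zeta_i-\zeta_j$ diverges, a contradiction. Hence $\sigma^*\ge W_i+W_j$ at every data rate.

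*Remark 6 (Limitations):* We do not determine the value of $\sigma^*$ for $C_0<C\le C_1$. The improvement constructed in Theorem 2 can be very small near $C_0$, and the common output in Theorem 3 can be large. Unlike the protocol of [1], ours use the agent models and the constants $\delta$ and $\kappa$.

## V. Examples

### A. Two Stable Agents

Let
$$G_1(s)=\frac{s-2}{(s+1)^2},\qquad G_2(s)=\frac{s-1/2}{(s+1)^2},$$
with $\bar\omega_i=9/2$ and $\bar\omega_i'=18$. Then $W_1=W_2=1$ and $(C_0,C_1,C_2)=(1/4,\,2/5,\,2)$. Take $q=3$ and $T=0.05$, as in the low-rate nonlinear example of [1]. Theorem 3 gives the following values, with thresholds rounded to three decimals.

| Attack level | Optimal error |
|---|---|
| $\delta<0.909$ | $0$ |
| $0.909\le\delta<0.982$ | $1$ |
| $0.982<\delta<0.989$ | strictly between $1$ and $2$ |
| $\delta\ge0.989$ | $2$, as without a network |

At the attack level of 95% simulated in [1], the optimal error is exactly $1$, although both agents are open-loop stable.

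### B. Three Agents

Take a complete graph with equal levels and zeros $(6,5,4)$. Then $(C_0,C_1,C_2)=(3,\,120/37,\,6)$. Pairs alone give only the obstruction $C\le5/2$, so Theorem 1(a) is needed for the triple.

The orderings $(3,2,1)$, $(1,2,3)$ and $(2,1,3)$ in Lemma 3 give the agents the rates $(5,4,0)$, $(0,5,4)$ and $(5,0,4)$. Mixing them with weights $1/4$, $2/5$ and $7/20$ gives $(3,3,3)$, which meets the lower bound.

## VI. Conclusions

The tolerance to arbitrary attack levels proved in [1] does not extend to linear agents with one unstable zero each. For such agents, under Assumptions A1–A4, we found the exact rate at which communication starts to reduce the disagreement. The result covers complete graphs and, for distinct disturbance levels, all connected undirected graphs. The threshold is governed by the growth of a surface area. The error between $C_0$ and $C_1$, tied levels on general graphs, and agents with several unstable zeros remain open.

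## Appendix: Proof of Theorem 1

We construct independent random disturbances that all produce the same messages, and we track how concentrated the resulting states can be. The argument borrows the rectangle property from communication complexity [13], the mass distribution principle from fractal geometry [14], and McShane's extension formula [15]. Proposition 1 makes the guarantees of a protocol uniform. Proposition 2 spreads a distribution by a bounded displacement. Proposition 3 constructs the disturbances.

Throughout, the attack leaves exactly $\lfloor(1-\delta)k\rfloor$ successes among the first $k$ instants. It satisfies Assumption A4.

An *input* is a function $w_i$ with $|w_i|\le W_i$ that is piecewise constant, with finitely many jumps on bounded intervals. Given an input, put
$$\psi_i(t)=\int_t^\infty e^{a_i(t-s)}w_i(s)\,ds,\qquad\omega_i=-g_i\psi_i,\qquad z_i(0)=\psi_i(0),$$
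with $\rho_i(0)=0$ and $\xi_i(0)=0$. Since $|\psi_i|\le W_i/a_i$ and $|\dot\psi_i|\le2W_i$, these data satisfy Assumption A3. The variable $\zeta_i=z_i-\psi_i$ obeys
$$\dot\zeta_i=a_i\zeta_i+y_i+w_i,\qquad\zeta_i(0)=0,\qquad g_iz_i+\omega_i=g_i\zeta_i .\tag{7}$$
By (7) and uniqueness of solutions, $\zeta$, $y$ and the symbols up to time $t$ depend only on the inputs on $[0,t)$.

*Proposition 1: Suppose that a protocol achieves a value less than $\sigma$. Then there are a multiple $\tau_0$ of $T$, inputs on $[0,\tau_0)$, and a constant $R$ such that every continuation of these inputs satisfies*
$$|\zeta_i(t)|\le R,\qquad|y_i(t)-y_j(t)|\le\sigma\qquad(t\ge\tau_0,\ i,j\in\mathcal V).\tag{8}$$

*Proof:* Suppose not. For $R=1,2,\dots$, extend the current inputs so that (8) fails at some time at or after their end, and truncate them at a later multiple of $T$. In the limit we obtain inputs for which either $\zeta$ is unbounded or the disagreement exceeds $\sigma$ at arbitrarily late times. Both contradict the hypothesis. ∎

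*Proposition 2: Let $X$ be a real random variable and $d>0$. After adjoining an independent uniform variable, there is $X'$ with $|X'-X|\le d$ and*
$$Q_{X'}(s)\le\phi(s):=\sup_{u\ge0}Q_X(u)\min\Big\{1,\frac{s}{u+2d}\Big\}\qquad(s\ge0).$$

*Proof:* Set $\phi(s)=0$ for $s<0$. On $[0,\infty)$, $\phi$ is a supremum of nondecreasing concave functions that vanish at $0$. It is therefore nondecreasing and subadditive on $\mathbb R$. Also $\phi(s)\le s_+/(2d)$.

Let $\Phi$ be the distribution function of $X$, and define
$$\Psi(x)=\inf_y\{\Phi(y+d)+\phi(x-y)\}.$$
Then $0\le\Psi(x+s)-\Psi(x)\le\phi(s)$ for $s\ge0$. Taking $y=x$ gives $\Psi(x)\le\Phi(x+d)$.

We also have $\Psi(x)\ge\Phi(x-d)$. Indeed, if $x-y\le2d$, then $\Phi(y+d)\ge\Phi(x-d)$. Otherwise,
$$\Phi(x-d)-\Phi(y+d)\le Q_X(x-y-2d)\le\phi(x-y).$$

Thus $\Psi$ is a continuous distribution function whose quantiles differ from those of $\Phi$ by at most $d$. Using the extra variable, write $X=\Phi^{-1}(U)$ with $U$ uniform, discarding a null set. Take $X'=\Psi^{-1}(U)$. ∎

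*Proposition 3: Assume (8). Let $K\subseteq\mathcal V$ be nonempty, let $T/h$ be a positive integer, and put $\tau_\ell=\tau_0+\ell h$. There are a constant $B$ and random variables $X_{i,\ell}$, for $i\in K$ and $\ell\ge0$, with $|e^{\bar ah}X_{i,\ell}|\le B/2$ and the following property. Their concentration functions at stage $\ell+1$ arise from those at stage $\ell$ by three successive operations $Q_i\mapsto Q_i'$.*

1. *Expansion: $Q_i'(s)=Q_i(e^{-a_ih}s)$.*
2. *Displacement: for some numbers $d_i\in[-B,B]$, depending on the stage, with*
$$d_i\ge h\big(W_ie^{-\bar ah}-\sigma e^{\bar ah}\big),\qquad d_i+d_j\ge h\big((W_i+W_j)e^{-\bar ah}-\sigma e^{\bar ah}\big)\quad(i\ne j),\tag{9}$$
*we have*
$$
Q_i'(s)\le\begin{cases}\sup_{u\ge0}Q_i(u)\min\{1,s/(u+2d_i)\},&d_i>0,\\ Q_i(s-2d_i),&d_i\le0 .\end{cases}\tag{10}
$$
3. *Conditioning: $Q_i'\le qQ_i$ if $\tau_{\ell+1}$ is a successful instant, and $Q_i'=Q_i$ otherwise.*

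*All the concentration functions that occur equal $1$ at $s=B$.*

*Proof:* After $\tau_0$, agents outside $K$ have zero input. Agent $i\in K$ has a constant input $w_{i,\ell}$ on $[\tau_\ell,\tau_{\ell+1})$. At stage $\ell$, the values $w_{i,0},\dots,w_{i,\ell}$ are random variables on a probability space $\Omega_i$. We maintain the following property:

$(*)$ All points of $\prod_{i\in K}\Omega_i$ produce the same delivered symbols at all instants up to and including $\tau_\ell$.

At stage $0$, take one-point spaces and $w_{i,0}=0$.

Under $(*)$, the trajectory of agent $i\in K$ up to $\tau_{\ell+1}$, and any symbol that it sends at $\tau_{\ell+1}$, are measurable functions on $\Omega_i$ alone. For agents outside $K$ they are deterministic. Define
$$h_i=\int_0^he^{-a_is}ds,\qquad X_{i,\ell}=\zeta_i(\tau_\ell)+h_iw_{i,\ell},\qquad Y_i=\int_0^he^{a_i(h-s)}y_i(\tau_\ell+s)\,ds .$$
By (7),
$$X_{i,\ell+1}=e^{a_ih}X_{i,\ell}+Y_i+h_iw_{i,\ell+1}.\tag{11}$$
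Here $w_{i,\ell+1}$ may be chosen as a function of $Y_i$, which does not depend on it.

Let $y_i,y_i'$ be two possible outputs of agent $i$ on this step, and let $y_j,y_j'$ be two of another agent $j$. All four combinations occur, so (8) gives $|y_i-y_i'|+|y_j-y_j'|\le2\sigma$ pointwise. Let $[\bar Y_i-\varrho_i,\bar Y_i+\varrho_i]$ be the smallest closed interval containing the range of $Y_i$. Integration yields
$$\varrho_i+\varrho_j\le\sigma he^{\bar ah}\qquad(i\ne j,\ i,j\in\mathcal V).$$
The numbers $d_i=W_ihe^{-\bar ah}-\varrho_i$ therefore satisfy (9).

Write the right side of (11) as $e^{a_ih}X_{i,\ell}+\bar Y_i+V_i$. Since $h_i\ge he^{-\bar ah}$, the term $h_iw_{i,\ell+1}$ can take any value of modulus at most $\varrho_i+d_i$.

- If $d_i>0$, we can realize any $V_i$ with $|V_i|\le d_i$. We enlarge $\Omega_i$ and choose $V_i$ by applying Proposition 2 to $e^{a_ih}X_{i,\ell}$.
- If $d_i\le0$, we cancel as much of $Y_i-\bar Y_i$ as possible, which leaves $|V_i|\le-d_i$.

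Both cases give (10).

If $\tau_{\ell+1}$ is a successful instant, restrict each $\Omega_i$ to the event that agent $i$ sends its most likely symbol. This event has probability at least $1/q$, and the restriction restores $(*)$. By (8), all the asserted bounds hold with $B=2e^{\bar ah}(R+(\sigma_0+\sigma)h)$. ∎

*Proof of Theorem 1(a):* Suppose that $\sigma^*<\sigma<W_i+W_j$ for all distinct $i,j\in K$. Apply Propositions 1 and 3. For small $h$, (9) gives a constant $\eta>0$ such that $d_i+d_j\ge\eta h$ at every stage. For $s\in[0,\infty)^K$, let
$$P(s)=\sum_{i\in K}\prod_{j\in K\setminus\{i\}}s_j .$$
We follow a constant $\Lambda$ for which
$$\prod_{i\in K}Q_i(s_i)\le\Lambda P(s)\qquad\text{for all }s\in[0,\infty)^K.\tag{12}$$

At most one $d_i$ is nonpositive. After the first displacement, (10) therefore gives $Q_i(s)\le s/(2d_i)$ for all but at most one $i$. So (12) holds with some finite $\Lambda$.

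Expansion allows us to multiply $\Lambda$ by $e^{-H(K)h}$, since every monomial of $P$ shrinks by at least this factor. Conditioning at a success multiplies $\Lambda$ by at most $q^{|K|}$. We show that displacement allows us to multiply it by $e^{-\eta h/(3B)}$.

Let $J=\{i\in K:d_i>0\}$. All the concentration functions equal $1$ from $B$ onward, and $P$ is nondecreasing. It thus suffices to consider $s_i\le B$ in (12) and $u\le B$ in (10). Choose any $u_i\in[0,B]$ for $i\in J$, and put $u_i=s_i-2d_i$ for $i\notin J$. Let $v=u+2d$. Then $u,v\in[0,3B]^K$, and $v_i=s_i$ for $i\notin J$.

On the segment $x=u+2td$, $0\le t\le1$, write $\pi_{ij}=\prod_{l\in K\setminus\{i,j\}}x_l$. Then
$$\frac{dP}{dt}=2\sum_{i<j}(d_i+d_j)\pi_{ij}\ge2\eta h\sum_{i<j}\pi_{ij},$$
$$P\le(|K|-1)P=\sum_{i<j}(x_i+x_j)\pi_{ij}\le6B\sum_{i<j}\pi_{ij}.$$
Consequently,
$$P(u)\le e^{-\eta h/(3B)}P(v).\tag{13}$$
The polynomial $P$ has nonnegative coefficients and degree at most one in each variable, so
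$$P(v)\prod_{i\in J}\min\{1,s_i/v_i\}\le P(s).\tag{14}$$
Combining (12) at $u$ with (13) and (14), we obtain
$$\prod_{i\in K}Q_i(u_i)\prod_{i\in J}\min\{1,s_i/v_i\}\le\Lambda e^{-\eta h/(3B)}P(s).$$
Taking the supremum over the $u_i$, $i\in J$, and using (10) proves the claim about displacement.

Hence (12) holds at stage $\ell\ge1$ with
$$\ln\Lambda\le\Big(|K|C-H(K)-\frac{\eta}{3B}\Big)\ell h+O(1).$$
This tends to $-\infty$. But (12) at $s=(B,\dots,B)$ gives $\Lambda\ge1/P(B,\dots,B)$, a contradiction.

*Proof of Theorem 1(b):* Suppose that $\sigma^*<\sigma<W_i$, and apply Proposition 3 to the set $\{i\}$. For small $h$, (9) gives $d_i\ge\eta h$ with $\eta>0$. Repeat the preceding argument with $P(s)=s$. Inequalities (13) and (14) still hold, and expansion contributes the factor $e^{-a_ih}$. Thus
$$\ln\Lambda\le\big(C-a_i-\eta/(3B)\big)\ell h+O(1),$$
which gives the same contradiction.

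*Proof of Theorem 1(c):* Suppose that $\sigma^*\le W$. Fix $\varepsilon\in(0,W/2)$, and apply Propositions 1 and 3 with $\sigma=W+\varepsilon/2$. For small $h\le1/\bar a$, (9) gives
$$d_i\ge-\varepsilon h,\qquad d_i+d_j\ge Wh/2\quad(i\ne j).$$
At each stage, all but at most one agent in $K$ therefore have $d_i\ge Wh/4$.

Let $b=W/(4\bar a)$. We follow constants $\Lambda_i$ such that $Q_i(s)\le\Lambda_i(s+b)$ for all $s\ge0$, starting from $\Lambda_i=1/b$. After expansion and displacement, the new concentration function satisfies
$$Q_i'(s)\le\Lambda_ie^{-a_ih}\big(s+(e^{a_ih}b-2d_i)_+\big).$$
For $d_i\le0$ this is immediate from (10). For $d_i>0$ it follows from (10) and
$$u+e^{a_ih}b\le(u+2d_i)+(e^{a_ih}b-2d_i)_+ .$$

If $d_i\ge Wh/4$, then $(e^{a_ih}-1)b\le2\bar ahb\le2d_i$, so $\Lambda_i$ may be multiplied by $e^{-a_ih}$. For the possible remaining agent, the factor $e^{2\varepsilon h/b}$ suffices. Each success multiplies every $\Lambda_i$ by at most $q$. At stage $\ell$ we therefore have
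$$\sum_{i\in K}\frac{\ln\Lambda_i}{a_i}\le\Big(C\sum_{i\in K}\frac1{a_i}-(|K|-1)+\frac{2\varepsilon}{b\,\underline a}\Big)\ell h+O(1).$$
The left side is bounded below, because $1=Q_i(B)\le\Lambda_i(B+b)$. Hence the bracket is nonnegative. Since $b$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ gives $C\sum_{i\in K}1/a_i\ge|K|-1$, contrary to the hypothesis. ∎
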